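\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=0.9in]{geometry}

\def\X{{\mathcal{X}}}
\def\Y{{\mathcal{Y}}}
\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\etaKL{{\eta_{\mathsf{KL}}}}
\def\etaChi{{\eta_{\chi^2}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Linear Bounds between Contraction Coefficients\\on Finite Alphabets without Pinsker Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
For a finite source-channel pair with strictly positive marginals, Makur and Zheng bounded the contraction coefficient of an $f$-divergence by an explicit multiple of the contraction coefficient of $\chi^2$-divergence, provided that $f$ satisfies Gilardoni's condition and has a concave difference quotient at zero. They also obtained a better multiple for Kullback-Leibler (KL) divergence. Their two proofs rest on two different extensions of Pinsker's inequality. We prove both bounds, under the original hypotheses, without either extension and without total variation distance. The main step is to compute the second moment of a sum of two independent copies of a centered random variable, and to keep only the diagonal terms. For KL divergence, the resulting constant depends only on the smallest source probability $p$. It is strictly smaller than the refined constant of Makur and Zheng when $p<\frac12$, and it is asymptotically optimal as $p \to 0$.
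\end{abstract}

\tableofcontents

\section{Introduction}

A contraction coefficient measures the largest fraction of a divergence from a given source that can survive passage through a channel. For $\chi^2$-divergence, this coefficient is the squared maximal correlation, which is found by a singular value computation. For KL divergence, whose coefficient goes back to Ahlswede and G\'acs \cite{AG}, and for most other $f$-divergences, it is the value of a non-concave maximization problem. It is therefore useful to control the latter coefficients by the former. The main result of Makur and Zheng \cite{MZ} does this for finite source-channel pairs with positive marginals. It consists of a linear bound for a class of $f$-divergences \cite[Theorem 8]{MZ} and a refinement for KL divergence \cite[Theorem 10]{MZ}.

The purpose of this paper is to give a simpler, self-contained proof of both statements. The original arguments pass from an $f$-divergence to total variation distance, using the Pinsker inequalities of Gilardoni \cite{Gil} and of Ordentlich and Weinberger \cite{OW}, and then pass from total variation distance to $\chi^2$-divergence. We work with weighted sums of squares throughout, and a single lemma with a one-line proof serves both statements. The results of \cite{MZ} on local approximation, Gaussian pairs, and the less noisy preorder are separate from the linear bounds and are not treated here.

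\subsection{Outline}

Section \ref{Overview} fixes the definitions. Section \ref{Main} states the results and relates our argument to earlier work. Section \ref{Proofs} contains the entire proof of the linear bounds, and section \ref{Conclusion} concludes. An example showing that the KL constant is asymptotically optimal is given in the appendix.

\section{Overview of Contraction Coefficients}
\label{Overview}

Let $\X$ and $\Y$ be finite alphabets with at least two letters each. We write probability mass functions (pmfs) as row vectors, and logarithms are natural. Throughout, the source $P_X$ is a pmf on $\X$, the channel $W$ is an $|\X| \times |\Y|$ row stochastic matrix, and \emph{both $P_X$ and $P_Y = P_X W$ are strictly positive}, as in \cite{MZ}. We put:
$$ p \triangleq \min_{x \in \X} P_X(x) \in \left(0,\tfrac12\right] . $$

\begin{definition}[$f$-Divergence]
Let $f:[0,\infty) \to \R$ be continuous and convex with $f(1)=0$. For a pmf $R_X$ on $\X$:
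$$ D_f(R_X\|P_X) \triangleq \sum_{x \in \X} P_X(x) \, f\!\left(\frac{R_X(x)}{P_X(x)}\right) , $$
and likewise on $\Y$. The choices $f(t) = t\log t$ and $f(t) = (t-1)^2$ give the KL divergence $D(R_X\|P_X)$ and the $\chi^2$-divergence $\chi^2(R_X\|P_X)$.
\end{definition}

When $f$ is differentiable at unity, we subtract its tangent there:
\begin{equation}
\label{Eq:F}
F(t) \triangleq f(t) - f'(1)(t-1) \, .
\end{equation}
Convexity gives $F \geq 0$, and $D_F = D_f$ because both pmfs sum to one.

\begin{definition}[Contraction Coefficient]
The contraction coefficient of the pair $(P_X,W)$ for $D_f$ is:
$$ \eta_f(P_X,W) \triangleq \sup_{R_X : \, D_f(R_X\|P_X) > 0} \frac{D_f(R_X W\|P_Y)}{D_f(R_X\|P_X)} \, . $$
For KL and $\chi^2$-divergences, we denote it by $\etaKL(P_X,W)$ and $\etaChi(P_X,W)$.
\end{definition}

\section{Main Results and Discussion}
\label{Main}

Our results answer three questions:
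\begin{enumerate}
\item \emph{Can the general bound of \cite{MZ} be reached without passing through total variation distance?} \\
Yes, with the same hypotheses and constant (Theorem \ref{Thm:General}).
\item \emph{Does the same method give the refinement for KL divergence?} \\
Yes, with a constant that is never larger (Theorem \ref{Thm:KL}).
\item \emph{Can that constant be lowered much further if it is to hold for every channel?} \\
Not when $p$ is small (Proposition \ref{Prop:Tight}).
\end{enumerate}

\subsection{Linear Bounds between Contraction Coefficients}

\begin{theorem}[General Linear Bound {\cite[Theorem 8]{MZ}}]
\label{Thm:General}
Let $f:[0,\infty) \to \R$ be continuous, convex, and thrice differentiable at unity, with $f(1)=0$ and $f''(1)>0$. Assume that $g(t) = (f(t)-f(0))/t$ is concave on $(0,\infty)$, and that Gilardoni's condition holds for all $t>0$:
\begin{equation}
\label{Eq:G}
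\big(f(t) - f'(1)(t-1)\big)\left(1 - \frac{f'''(1)}{3f''(1)}(t-1)\right) \geq \frac{f''(1)}{2}(t-1)^2 .
\end{equation}
Then:
$$ \eta_f(P_X,W) \leq \frac{f'(1)+f(0)}{f''(1)\,p} \, \etaChi(P_X,W) \, . $$
\end{theorem}

The refinement in \cite{MZ} is expressed through the quantities:
$$ \pi \triangleq \max_{A \subseteq \X} \min\{P_X(A),1-P_X(A)\} \, , \qquad \phi(s) \triangleq \frac{1}{1-2s}\log\!\left(\frac{1-s}{s}\right) \ \text{ for } 0<s<\tfrac12 \, , $$
with $\phi(\frac12) \triangleq 2$. Our argument instead produces:
$$ L(p) \triangleq \frac{\log\frac{1}{2p} + p - \frac14}{(1-p)^2} \, . $$

\begin{theorem}[Linear Bound for KL Divergence]
\label{Thm:KL}
We have:
$$ \etaKL(P_X,W) \leq \frac{\etaChi(P_X,W)}{p\,L(p)} \leq \frac{2\,\etaChi(P_X,W)}{p\,\phi(\pi)} \, . $$
Moreover, $L(p) > \phi(\pi)/2$ whenever $p < \frac12$.
\end{theorem}

The inequality between the outer terms is \cite[Theorem 10]{MZ}. Since $\phi \geq 2$, it includes the bound $\etaKL \leq \etaChi/p$ of \cite[Corollary 9]{MZ}. For a uniform source on an even number $n$ of letters, both of these earlier constants equal $n$, whereas $1/(pL(p)) \sim n/\log n$.

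\begin{proposition}[Asymptotic Optimality]
\label{Prop:Tight}
Fix $P_X$, and suppose that $\etaKL(P_X,W) \leq C\,\etaChi(P_X,W)$ for every binary-output channel $W$ with $P_Y$ strictly positive. Then:
$$ C \geq \frac{1-p}{p\log(1/p)} \, . $$
The ratio of $1/(pL(p))$ to this lower bound tends to one as $p \to 0$.
\end{proposition}

\subsection{Relation to Earlier Work}

Firstly, we keep the overall plan of \cite{MZ}, also used by Raginsky \cite[Theorem III.4]{Rag}: bound the output divergence from above, and the input divergence from below, by multiples of $\chi^2$-divergence. The output bound is \cite[Lemma A.2]{Rag}, where it is proved with Jensen's inequality. We obtain it by comparing the generating functions pointwise. This is the functional domination method of Sason and Verd\'u \cite{SV}, which Sason applied to contraction in \cite{Sas}.

Secondly, the simplification lies in the input bound. Let $J = R_X - P_X$. For Theorem \ref{Thm:General}, the proof in \cite{MZ} chains Gilardoni's Pinsker inequality, H\"older's inequality for $\ell^1$ and $\ell^\infty$, and the estimate $\|J\|_\infty \leq \frac12\|J\|_1$. From the proof of \cite[Theorem 3]{Gil}, we retain only the reading of the second factor in \eqref{Eq:G} as a mixture of $P_X$ and $R_X$. Lemma \ref{Lemma} then does the work of the whole chain. The first inequality of that lemma is not new. It is the dual form of B\"ohning's bound on the multinomial covariance matrix \cite{Boh}, and it also follows from Cauchy-Schwarz and the norm estimates just listed. What we use is that it has a direct proof, and that it suffices for both theorems.

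Thirdly, the saving is larger for Theorem \ref{Thm:KL}. Here \cite{MZ} needs a second external result, the distribution dependent Pinsker inequality of \cite{OW}, which involves a reduction to two letters, the exact solution of a binary extremal problem, and an optimization over subsets of $\X$. We replace it by Lemma \ref{Lemma} and the fact that $R_X(x) \leq 1$, inserted into a known integral formula for KL divergence. Nishiyama and Sason \cite[Equation (28)]{NS} study that formula, and their paper also treats Pinsker's inequality and contraction coefficients. Related uses of Taylor's theorem appear in \cite{GZB}.

Finally, neither of these two ingredients gives the refinement alone. Lemma \ref{Lemma} alone yields $1$ in place of $L(p)$. The bound $R_X(x) \leq 1$ alone yields $(\log(1/p)-1+p)/(1-p)^2$, which is the known estimate for bounded likelihood ratios, cf.\ \cite{SV} and \cite[Lemma 2.2]{GR}. That estimate already has the logarithmic growth of $L(p)$, but at $p=\frac12$ it equals $4\log 2 - 2 < 1$ and so falls short of \cite{MZ}. Our observation is that taking the better of the two bounds \emph{inside} the integral is enough for every $p$.

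\section{Proofs of Linear Bounds between Contraction Coefficients}
\label{Proofs}

Fix any pmf $R_X$ on $\X$. For $a \in \R$, write:
$$ J \triangleq R_X - P_X \, , \qquad Q_a \triangleq P_X + aJ \, . $$
The entries of $J$ sum to zero, and those of $Q_a$ sum to one.

\subsection{A Bound on Weighted Sums of Squares}

\begin{lemma}[Diagonal Bound]
\label{Lemma}
For every strictly positive pmf $Q$ on $\X$:
$$ \sum_{x} \frac{J(x)^2}{Q(x)} \geq 2\sum_{x} J(x)^2 \geq 2p\,\chi^2(R_X\|P_X) \, . $$
\end{lemma}

\begin{proof}
Let $Z$ and $Z'$ be independent with pmf $Q$, and let $v = J/Q$, so that $\E[v(Z)] = 0$. Keeping only the event $\{Z=Z'\}$, we get:
$$ 2\sum_x \frac{J(x)^2}{Q(x)} = \E\!\left[\big(v(Z)+v(Z')\big)^2\right] \geq \sum_x Q(x)^2\big(2v(x)\big)^2 = 4\sum_x J(x)^2 . $$
The second inequality of the lemma holds term by term, since $P_X(x) \geq p$.
\end{proof}

\subsection{Proofs of Theorems \ref{Thm:General} and \ref{Thm:KL}}

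\begin{proof}[Proof of Theorem \ref{Thm:General}]
Let $F$ be as in \eqref{Eq:F}, and set $\kappa = F(0) = f'(1)+f(0) \geq 0$. The concave function $g$ lies below its tangent at unity, that is, $g(t) \leq -f(0) + \kappa(t-1)$. Substituting this into $f(t) = f(0) + t\,g(t)$ gives $F(t) \leq \kappa(t-1)^2$, which also holds at $t=0$. Hence:
\begin{equation}
\label{Eq:Out}
D_f(R_X W\|P_Y) \leq \kappa\,\chi^2(R_X W\|P_Y) \leq \kappa\,\etaChi(P_X,W)\,\chi^2(R_X\|P_X) \, .
\end{equation}

Now take $a = -f'''(1)/(3f''(1))$. Condition \eqref{Eq:G} extends to $t=0$ by continuity. Since $F \geq 0$, it forces $1+a(t-1)>0$ for all $t \geq 0$. At $t = R_X(x)/P_X(x)$, this factor equals $Q_a(x)/P_X(x)$, so $Q_a$ is a strictly positive pmf. We divide \eqref{Eq:G} by this factor, average over $P_X$, and apply Lemma \ref{Lemma}:
\begin{equation}
\label{Eq:In}
D_f(R_X\|P_X) \geq \frac{f''(1)}{2}\sum_x \frac{J(x)^2}{Q_a(x)} \geq f''(1)\,p\,\chi^2(R_X\|P_X) \, .
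\end{equation}
Dividing \eqref{Eq:Out} by \eqref{Eq:In} for $R_X \neq P_X$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:KL}]
Here $F(t) = t\log t - t + 1$. Since $\log t \leq t-1$, we have $F(t) \leq (t-1)^2$, so \eqref{Eq:Out} holds with $\kappa = 1$. Since $F''(t) = 1/t$, Taylor's formula gives:
$$ F(t) = \int_0^1 \frac{(1-a)(t-1)^2}{1+a(t-1)}\,da \, , \qquad \text{and hence} \qquad D(R_X\|P_X) = \int_0^1 (1-a)\sum_x \frac{J(x)^2}{Q_a(x)}\,da \, . $$
(At $t=0$, both sides of the first identity equal one.)

For $0 \leq a < 1$, the pmf $Q_a = (1-a)P_X + aR_X$ is strictly positive, so the sum inside the integral is at least $2p\,\chi^2(R_X\|P_X)$ by Lemma \ref{Lemma}. Let $q = p + a(1-p)$. From $R_X(x) \leq 1 \leq P_X(x)/p$, we get $Q_a(x) \leq (q/p)P_X(x)$, so the same sum is also at least $(p/q)\,\chi^2(R_X\|P_X)$. We change variables from $a$ to $q$, and use the second bound for $q \leq \frac12$ and the first for $q > \frac12$:
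\begin{equation}
\label{Eq:InKL}
D(R_X\|P_X) \geq \frac{p\,\chi^2(R_X\|P_X)}{(1-p)^2}\left(\int_p^{1/2}\frac{1-q}{q}\,dq + \int_{1/2}^1 2(1-q)\,dq\right) = p\,L(p)\,\chi^2(R_X\|P_X) \, .
\end{equation}
Dividing \eqref{Eq:Out} by \eqref{Eq:InKL} for $R_X \neq P_X$ proves the first inequality of the theorem.

It remains to compare the constants. With $z = 1-2p \in [0,1)$, we have $1-p = (1+z)/2$ and $\phi(p)/2 = \sum_{k \geq 0} z^{2k}/(2k+1)$. This series shows that $\phi$ is decreasing and at least $2$. Comparing the coefficients of each power of $z$ gives:
$$ (1-p)^2\big(L(p)-1\big) = \frac{z^2}{4} + \sum_{n \geq 3}\frac{z^n}{n} \;\geq\; \sum_{k \geq 1}\frac{z^{2k}+z^{2k+1}}{4k+2} = (1-p)\left(\frac{\phi(p)}{2}-1\right) , $$
where the first equality expands $-\log(1-z) - z - z^2/4$. Therefore $L(p) \geq \phi(p)/2$, strictly so when $z>0$. Taking $A$ to consist of a least likely letter shows that $\pi \geq p$, and so $\phi(p) \geq \phi(\pi)$.
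\end{proof}

\section{Conclusion}
\label{Conclusion}

For finite source-channel pairs with positive marginals, both linear bounds of \cite{MZ} follow from Lemma \ref{Lemma}. The general bound applies it to one mixture of $P_X$ and $R_X$. The KL bound applies it along the segment between them, together with the estimate $R_X(x) \leq 1$. We have not determined the best KL constant for a fixed source. For the uniform binary source, for instance, Theorem \ref{Thm:KL} and Proposition \ref{Prop:Tight} only place it between $1/\log 2$ and $2$.

\appendices

\section{Proof of Proposition \ref{Prop:Tight}}

\begin{proof}
Choose $x_0$ with $P_X(x_0) = p$, and let $0<\epsilon<1$. Let $W$ have outputs $\{0,1\}$, where $x_0$ always produces $0$ and every other letter produces $1$ with probability $\epsilon$. Put $s = P_Y(1) = \epsilon(1-p)$. For any $R_X$, with $J = R_X - P_X$:
$$ \chi^2(R_X W\|P_Y) = \frac{\epsilon^2 J(x_0)^2}{s(1-s)} \, , \qquad \chi^2(R_X\|P_X) \geq \frac{J(x_0)^2}{p} + \frac{J(x_0)^2}{1-p} \, , $$
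where the inequality is Cauchy-Schwarz on $\X \setminus \{x_0\}$. Thus $0 < \etaChi(P_X,W) \leq \epsilon p/(1-s)$. Taking $R_X$ to be the point mass at $x_0$ gives:
$$ \etaKL(P_X,W) \geq \frac{-\log(1-s)}{\log(1/p)} \geq \frac{\epsilon(1-p)}{\log(1/p)} \, . $$
Hence $C \geq (1-s)(1-p)/(p\log(1/p))$, and we let $\epsilon \to 0$. The last assertion holds because $L(p)/\log(1/p) \to 1$ as $p \to 0$.
\end{proof}

\end{document}
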